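# The McCulloch–Pitts neuron far beyond capacity: ground state, replica symmetry breaking, and algorithmic barriers at large margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spherical neuron with $N$ synapses is to store as many as possible of $\alpha N$ Gaussian patterns with margin $\kappa$. We solve this problem to leading order when first $N\to\infty$ and then $\kappa\to\infty$, with $\alpha=e^{\tau^2\kappa^2/2}$ and $0<\tau<1$. In this limit the zero temperature Parisi functional reduces to an obstacle problem, and the optimum is $yN/\kappa^2$ patterns, where $y>1$ solves $(1-\tau^2)y=1+\ln y$. For large $\kappa$ every optimal order parameter function is exactly constant and positive on an interval that nearly fills $(0,1)$. This disproves Györgyi's conjecture that at zero temperature the whole region beyond capacity is a classic Parisi phase. An idealized form of Wendemuth's learning rule stores a strictly smaller, explicitly given number of patterns, and no algorithm with self-averaging overlaps does better to leading order. The ratio of the two numbers is unbounded as $\tau\to1$. An unbounded gap is also proved for noise stable algorithms, which include normalized polynomials of degree $o(N)$. Small margins are not treated.

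## I. Introduction and Overview

### A. Introduction

Below its storage capacity, a neuron with positive margin is trained by solving a convex problem. Beyond capacity it must also decide which patterns to give up. That decision is NP-hard in the worst case, and for random patterns it leads to replica symmetry breaking. Györgyi's review [1], based on work with Reimann [2], describes this region by Parisi's method and raises the question of how computational hardness is related to glassy behavior.

Two points are left open there. First, numerical solution of the variational problem suggested the conjecture that at $T=0$ the entire region beyond capacity is a classic Parisi phase, called SG-I [1, Sec. VII B]. In such a phase the order parameter function vanishes up to some overlap and increases strictly above it. Second, a simulation with Wendemuth's rule, which always stabilizes the least unstable pattern, fell short of the theoretical optimum. It remained unclear whether a better algorithm would close the gap.

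The two points are linked, because a strictly increasing order parameter is the condition under which message passing is known to reach the ground state in related models [10,11]. The conjecture thus suggests that nearly optimal storage of random patterns is always easy.

We show that the conjecture is false, and that the gap between the optimum and two broad classes of algorithms can be an arbitrarily large factor. Both results come from a limit in which the neuron is solvable. At large margin the capacity is about $N/\kappa^2$ patterns. If the neuron may choose among $e^{\tau^2\kappa^2/2}N$ patterns, then in units of this capacity it stores
$$\int_0^1\frac{dq}{D(q)},\qquad\text{where}\qquad D(q)\le(1-\tau\sqrt q)^2 .$$
The function on the right acts as an obstacle. The replica symmetric approximation takes for $D$ the best constant below it. The ground state takes the best concave function below it, which is a tangent line. The idealized Wendemuth rule follows the obstacle itself.

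### B. Overview

Section II recalls earlier work. Section III defines the model and states the results. Section IV solves the Parisi variational problem. Section V determines the true ground state directly, without replicas. Section VI analyzes two learning rules, and Section VII proves the algorithmic barriers. The appendixes contain two Gaussian estimates and the existence of an optimal order parameter.

## II. Storage with Errors and Random Optimization

### A. The neuron beyond capacity

Gardner and Derrida [3] introduced the statistical mechanics of storage with errors. Their replica symmetric solution is unstable beyond capacity, as is every solution with finitely many steps of symmetry breaking [4]. The continuous scheme is developed in [1,2]. Phases with a plateau were found there at high temperature and sufficiently large margin, but not in the ground state.

On the rigorous side, Shcherbina and Tirozzi [6] treated the region below capacity. Stojnic [7] proved the Gardner–Derrida prediction as a bound and improved it. The Parisi formula at positive temperature was recently proved for bounded continuous potentials [8]; we do not use it. For the Sherrington–Kirkpatrick model the absence of plateaus is now a theorem [9].

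### B. Algorithms and overlap gaps

Montanari and Zhou [11] characterize what a class of message passing algorithms achieves for general perceptrons by a stochastic control problem. They also report concurrent work of Huang, Sellke and Sun on hardness for Lipschitz algorithms. Theorem 4 below determines such a threshold explicitly, by a self-contained argument, so that it can be compared with the true optimum. Its proof adapts the branching construction of Huang and Sellke [12]. The proof of Theorem 5 uses a ladder of solutions, as in [14], and a positivity argument for noise paths due to Huang and Sellke [13].

The closest solved relative of our limit is the largest average submatrix problem [15]. There the optimum and the greedy value are in the ratio $\sqrt2:4/3$, and this ratio reappears here as $\tau\to0$.

The martingale form of the Parisi functional follows [11,16]. A different obstacle problem occurs for spherical spin glasses [17]. Union bounds like that of Section V A are standard for restricted isometry constants [18], and combining a second moment with concentration is Frieze's device [19].

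## III. Pattern Storage at Large Margin

### A. The model

Let $G$ be an $M\times N$ matrix of independent standard Gaussians, with $M=\lfloor\alpha N\rfloor$. Its rows $g^\mu$ are the patterns multiplied by their required outputs. We write $G_S$ for the submatrix with rows in $S$, and $\|\cdot\|$ for the operator norm.

A synaptic vector $w$ with $|w|\le1$ stores pattern $\mu$ if $g^\mu\cdot w\ge\kappa$. Its *yield* is
$$Y(w)=\frac{\kappa^2}{N}\,\#\{\mu:\ g^\mu\cdot w\ge\kappa\}.$$
Since $\kappa>0$, the maximal yields on the ball and on the sphere are equal.

We put $\alpha=e^{\tau^2\kappa^2/2}$ and keep $\tau$ in a fixed compact interval $\mathcal T\subset(0,1)$. "With high probability" (w.h.p.) refers to $N\to\infty$ at fixed $\kappa,\tau$. "For large $\kappa$" means for all $\kappa\ge\kappa_0$ and $\tau\in\mathcal T$, where $\kappa_0$ depends only on $\mathcal T$ and the stated tolerances. The symbol $o_\kappa(1)$ denotes a quantity vanishing as $\kappa\to\infty$. When arguing along a sequence $\kappa\to\infty$, we pass to a subsequence on which $\tau$ converges and use the same letter for the limit.

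Define
$$I(y)=\tfrac12(y-1-\ln y),\qquad b(q)=(1-\tau\sqrt q)^2 .$$
Let $y_{\rm gs}$ be the unique root larger than one of $I(y)=\tau^2y/2$, and let
$$y_{\rm alg}=\int_0^1\frac{dq}{b(q)}=\frac2{\tau^2}\Big[\frac{\tau}{1-\tau}+\ln(1-\tau)\Big].$$

### B. The zero temperature functional

In the scaling of [1, Sec. VII], the order parameter consists of a number $\eta>0$ and a function $\xi\ge0$ on $[0,1)$, the limit of $\beta x(q)$. It is nondecreasing, right continuous and integrable. Set $\Delta(q)=\eta+\int_q^1\xi$. Parisi's equation reads
$$\partial_q\varphi=-\tfrac12\partial_h^2\varphi-\tfrac12\xi\,(\partial_h\varphi)^2,\qquad \varphi(1,h)=\max_{h'}\Big[\mathbf 1_{h'\ge\kappa}-\frac{(h'-h)^2}{2\eta}\Big].$$
Its solution is understood through the usual control representation [16],
$$\varphi(0,0)=\sup_v\mathbb E\Big[\varphi\Big(1,B_1+\int_0^1\xi v\,dq\Big)-\frac12\int_0^1\xi v^2dq\Big],\tag{3.1}$$
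where $B$ is a Brownian motion and $v$ is progressively measurable. The predicted number of stored patterns per synapse is the infimum of
$$\mathcal P(\xi,\eta)=\alpha\varphi(0,0)+\frac12\int_0^1\frac{dq}{\Delta(q)} .$$
The energy functional maximized in [1] is $\alpha-\mathcal P$. Section IV A extends $\mathcal P$ to $\eta=0$.

### C. Algorithms

An algorithm is a sequence of measurable maps $A=A_N$ from matrices to the unit ball. We call $G,G'$ *$s$-correlated* if their entries form independent standard Gaussian pairs with correlation $s$.

An algorithm is **self-averaging** if $\mathrm{Var}[A(G)\cdot A(G')]\to0$ as $N\to\infty$, uniformly in $s\in[0,1]$. By the Gaussian Poincaré inequality, this holds whenever $A$ has Lipschitz constant $o(1)$ in the Frobenius norm.

An algorithm is **stable** if, for some sequence $\theta=\theta_N$ with $N\theta\to\infty$, we have $|A(G)-A(G')|\to0$ in probability for $e^{-\theta}$-correlated inputs. An example is a polynomial map $F$ of degree $d=o(N)$ with $\mathbb E|F|^2=O(1)$, followed by projection onto the ball. Indeed, the Hermite expansion gives $\mathbb E|F(G)-F(G')|^2\le2\theta d\,\mathbb E|F|^2$, and one takes $\theta=(Nd)^{-1/2}$.

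The **greedy rule** is the following idealization of Wendemuth's method [5]. Start from $w_0=0$. After $k$ patterns have been chosen, let $w_k$ be the shortest vector giving each of them the field $g^\mu\cdot w_k=\kappa$. Among the remaining patterns with field below $\kappa$, choose the one with the largest field, breaking ties by index. Output the last vector obtained before the norm exceeds one or no further step is possible.

### D. Results

**Theorem 1 (order parameter).** *Let $\varepsilon>0$ and $0<\delta<1/2$. For large $\kappa$, the functional $\mathcal P$ has a minimizer with $\eta\ge0$, and $|\kappa^2\min\mathcal P-y_{\rm gs}|\le\varepsilon$. For every minimizer, $\xi$ is constant on $[\delta,1-\delta]$, and there*
$$\Big|\frac{\xi}{\kappa^2}-\frac{\ln y_{\rm gs}}{2y_{\rm gs}}\Big|\le\varepsilon .$$
*The same holds for any minimizer within the class $\eta>0$. In particular, the phase is not SG-I.*

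**Theorem 2 (ground state).** *Let $\varepsilon>0$. For large $\kappa$, w.h.p. $|\max_wY(w)-y_{\rm gs}|\le\varepsilon$.*

*Moreover, for every $\delta>0$ there is an $\varepsilon>0$ such that, for large $\kappa$, w.h.p. any two vectors with yields at least $y_{\rm gs}-\varepsilon$ satisfy $|w\cdot w'|\le\delta$ or $w\cdot w'\ge1-\delta$. Pairs of the first kind exist w.h.p.*

**Theorem 3 (greedy rule).** *Let $\varepsilon>0$. For large $\kappa$, the yield of the greedy rule is w.h.p. within $\varepsilon$ of $y_{\rm alg}$.*

**Theorem 4 (self-averaging algorithms).** *Let $\varepsilon>0$. For large $\kappa$, every self-averaging algorithm has yield at most $y_{\rm alg}+\varepsilon$ w.h.p. Some polynomial time algorithm that is both self-averaging and stable has yield at least $y_{\rm alg}-\varepsilon$ w.h.p.*

**Theorem 5 (stable algorithms).** *There is a $\tau_0<1$ with the following property. If $\mathcal T\subset[\tau_0,1)$, then for large $\kappa$ every stable algorithm has w.h.p. a yield smaller than*
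$$\frac2\gamma\ln\ln\frac1\gamma,\qquad\gamma=1-\tau^2 .$$

As $\tau\to1$ we have $y_{\rm gs}\sim\gamma^{-1}\ln(1/\gamma)$ and $y_{\rm alg}\sim4/\gamma$. Hence for any constant $C$ there are fixed $\kappa$ and $\alpha$ at which every algorithm in either class misses the optimum by a factor larger than $C$. As $\tau\to0$ we have $y_{\rm gs}-1\sim\sqrt2\,\tau$ and $y_{\rm alg}-1\sim4\tau/3$.

| $\tau$ | $y_{\rm alg}$ | $y_{\rm gs}$ | replica symmetric value $(1-\tau)^{-2}$ |
|---|---|---|---|
| 0.5 | 2.45 | 2.62 | 4 |
| 0.9 | 16.5 | 21.4 | 100 |
| 0.99 | 193 | 344 | 10000 |

## IV. The Parisi Solution

### A. Martingale form

Let $m=\xi(q)dq+\eta\delta_1$, so that $m([q,1])=\Delta(q)$. Inserting the terminal condition into (3.1) gives
$$\varphi(0,0)=\sup_v\Big\{\mathbb P\Big(B_1+\int v\,dm\ge\kappa\Big)-\frac12\mathbb E\int v^2dm\Big\}.$$
For a square integrable martingale $X$ of the Brownian filtration, define a measure $\nu_X$ by $\nu_X([0,q])=\alpha\,\mathbb EX_q^2$. It has no atom except possibly at $0$.

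The martingale $u_q=X_0/\Delta(0)+\int_0^qdX/\Delta$ satisfies $\int u\,dm=X_1$. Any control with $\int v\,dm=X_1$ satisfies
$$\mathbb E\int uv\,dm=\mathbb E\,u_1X_1=\frac1\alpha\int\frac{d\nu_X}{\Delta}.$$
By the Cauchy–Schwarz inequality, $u$ is the cheapest such control. With $D=2\Delta/\kappa^2$ we obtain
$$\kappa^2\mathcal P=\mathcal E(1/D)+\int_0^1\frac{dq}{D},\qquad \mathcal E(c)=\sup_X\Big\{\kappa^2\alpha\,\mathbb P(B_1+X_1\ge\kappa)-\int c\,d\nu_X\Big\}.\tag{4.1}$$
This formula defines $\mathcal P$ on the class $\mathcal D$ of all positive, concave, nonincreasing functions on $[0,1)$, which includes the case $\eta=0$. The functional $\mathcal E$ makes sense for every measurable $c\ge0$. It is nonnegative, nonincreasing and convex in $c$.

### B. The obstacle

**Lemma 1.** *Fix $\varepsilon>0$ and $q_0\in(0,1)$. The following hold uniformly in $c$ as $\kappa\to\infty$.*

*(a) If $c\ge(1+\varepsilon)/b$ on $[0,1)$, then $\mathcal E(c)\to0$.*

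*(b) If $c$ is nondecreasing and $c(q_0)\le(1-\varepsilon)/b(q_0)$, then $\mathcal E(c)\to\infty$.*

*Proof.* (a) Choose $0<\varrho<(1-\tau)/4$ so small that the increasing function $f(q)=(1-\tau\sqrt q-3\varrho)^{-2}$ is at most $(1+\varepsilon/2)/b(q)$. Let $T$ be the first time at which $|X|\ge\varrho\kappa$. Put $X_*=X_T$ if $T>0$, and $X_*=0$ if $T=0$.

We discard two events. The first is that $B_q>\kappa(\tau\sqrt q+\varrho)$ for some $q$. By (A1), its probability times $\kappa^2\alpha$ is $o_\kappa(1)$. The second is that $T\le1$ and $B_1-B_T>\varrho\kappa$. By Doob's inequality and the strong Markov property, its probability times $\kappa^2\alpha$ is at most $\varrho^{-2}e^{-\varrho^2\kappa^2/2}\nu_X([0,1])$.

Outside these events, $B_1+X_1\ge\kappa$ forces $T\le1$ and $f(T)(X_1-X_*)^2\ge\kappa^2$. Since $f$ increases, optional stopping gives
$$\alpha\,\mathbb E\big[f(T)(X_1-X_*)^2;\,T\le1\big]\le\int f\,d\nu_X .$$
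Thus $\kappa^2\alpha\,\mathbb P(B_1+X_1\ge\kappa)\le o_\kappa(1)+\int(f+o_\kappa(1))\,d\nu_X$. For large $\kappa$ the integrand is at most $c$.

(b) Let $E=\{B_{q_0}\ge\kappa(\tau\sqrt{q_0}-\varrho)\}$ and $a=1-\tau\sqrt{q_0}+2\varrho$, and take $X_1=a\kappa\mathbf 1_E$. Then $\nu_X$ is supported on $[0,q_0]$, and
$$\mathcal E(c)\ge\kappa^2\alpha\,\mathbb P(E)\,\big[\mathbb P(B_1-B_{q_0}\ge-\varrho\kappa)-a^2c(q_0)\big].$$
For small $\varrho$ the bracket is eventually larger than $\varepsilon/2$, while $\alpha\mathbb P(E)\to\infty$. ∎

For constant $D$, that is, under replica symmetry, the lemma gives the limiting value $1/b(1)=(1-\tau)^{-2}$.

### C. The tangent line

Put $z=1-1/y_{\rm gs}$, so that $z-\tau^2=(\ln y_{\rm gs})/y_{\rm gs}>0$. Define
$$D_*(q)=(1-\tau^2/z)(1-zq),\qquad q_*=\tau^2/z^2 .$$
Let $\langle\cdot\rangle$ be the average over $[0,1]$ with weight proportional to $D_*^{-2}$. Direct calculation gives
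$$b(q)-D_*(q)=z(\sqrt q-\sqrt{q_*})^2,\qquad\int_0^1\frac{dq}{D_*}=y_{\rm gs},\qquad\langle q\rangle=q_* .\tag{4.2}$$
In particular $0<q_*<1$ and $y_{\rm alg}<y_{\rm gs}$.

Suppose that $D\in\mathcal D$ and $D\le b$. By Jensen's inequality, $\langle D\rangle\le D(q_*)\le D_*(q_*)=\langle D_*\rangle$. Integrating the identity
$$\frac1D-\frac1{D_*}=\frac{D_*-D}{D_*^2}+\frac{(D-D_*)^2}{DD_*^2}$$
shows that $\int dq/D\ge y_{\rm gs}$, with equality only for $D=D_*$.

Now let $D_\kappa$ be minimizers of (4.1) along a sequence $\kappa\to\infty$. Their existence is proved in Appendix B. The trial function $D_*/(1+\varepsilon)$ and Lemma 1(a) give $\limsup\kappa^2\min\mathcal P\le y_{\rm gs}$. Lemma 1(b) then gives $\limsup D_\kappa\le b$ on $(0,1)$.

Every $D\in\mathcal D$ satisfies
$$D(q)\ge(1-q)D(0),\qquad|D'(q)|\le D(0)/(1-q).\tag{4.3}$$
Hence subsequences of $D_\kappa$ converge locally uniformly on $[0,1)$. By Fatou's lemma any limit has $\int dq/D\le y_{\rm gs}$, so it equals $D_*$. Therefore
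$$\kappa^2\min\mathcal P\to y_{\rm gs},\qquad D_\kappa\to D_*\ \text{locally uniformly},\qquad1/D_\kappa\to1/D_*\ \text{in }L^1,\tag{4.4}$$
the last by Scheffé's lemma. By concavity, the slopes $-D_\kappa'=2\xi/\kappa^2$ converge to $z-\tau^2$ at every point of $(0,1)$.

### D. The plateau

It remains to prove that $\xi$ is exactly constant on $[\delta,1-\delta]$ at finite $\kappa$. Define a measure $\pi_\kappa$ by $\pi_\kappa([0,q])=-D_\kappa'(q+)$. Then
$$D_\kappa(q)=D_\kappa(1-)+\int\big(1-\max(q,p)\big)\,\pi_\kappa(dp).$$
Suppose that $\pi_\kappa([\delta,1-\delta])>0$ along a sequence $\kappa\to\infty$.

Let $\ell_\kappa(q)$ and $k_\kappa(q)$ be the averages of $1-\max(q,p)$ under the normalized restrictions of $\pi_\kappa$ to $[0,\delta)$ and to $[\delta,1-\delta]$, respectively. The convergence of the slopes implies $\ell_\kappa\to1-q$. Along a subsequence, $k_\kappa$ converges uniformly to a concave function $k$ that is not affine. By (4.2) and the strict Jensen inequality, we can fix a number $a$ with
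$$\langle k\rangle<a<k(q_*).$$
Since $D_*(1)>0$, there are constants $a_1,a_2$ with $a=a_1D_*(q)+a_2(1-q)$ for all $q$. Set
$$\psi=a_1D_\kappa+a_2\ell_\kappa-k_\kappa,\qquad c=1/D_\kappa,\qquad r=\psi/D_\kappa .$$

For small $\lambda$, depending on $\kappa$, the function $D_\kappa+\lambda\psi$ belongs to $\mathcal D$. Indeed, the change multiplies $D_\kappa(1-)$ and $\pi_\kappa$ by factors close to one. By (4.3), $r$ is bounded uniformly in $\kappa$. By (4.4), $r\to(a-k)/D_*$ locally uniformly, and
$$\int cr\,dq\to\int\frac{a-k}{D_*^2}\,dq>0 .\tag{4.5}$$

On a fixed neighborhood of $q_*$, the function $r$ is eventually below a negative constant, and $cb\ge1-o_\kappa(1)$. Outside this neighborhood, $cb$ is eventually above a constant larger than one. This follows from (4.2) and (4.4), using near $q=1$ that $c$ is nondecreasing. Hence there are $\lambda_0,\varepsilon_0>0$, independent of $\kappa$, such that eventually $c(1-\lambda_0r)\ge(1+\varepsilon_0)/b$. By Lemma 1(a), $\mathcal E(c(1-\lambda_0r))=o_\kappa(1)$.

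For small $\lambda>0$ we have $c/(1+\lambda r)\ge c(1-\lambda r)$. Monotonicity, convexity and nonnegativity of $\mathcal E$ now give
$$\mathcal E\Big(\frac c{1+\lambda r}\Big)\le\mathcal E(c)+\frac\lambda{\lambda_0}\,o_\kappa(1).$$
The second term of (4.1) changes by $-\lambda\int cr\,dq+O(\lambda^2)$. By (4.5), the total change is negative for large $\kappa$ and small $\lambda$. This contradicts minimality.

All trial functions and variations used above preserve the condition $\eta>0$, so the argument applies to that class as well. Theorem 1 is proved.

## V. The Ground State

### A. Upper bound

For a set $S$ of patterns, let $u(S)=|S|^{-1/2}\sum_{\mu\in S}g^\mu$. For disjoint sets these are independent standard Gaussian vectors. An empty set in a family is assigned its own auxiliary independent standard Gaussian vector. For a positive semidefinite matrix $C$, put $I(C)=\frac12\mathrm{Tr}(C-1-\ln C)\in[0,\infty]$.

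**Lemma 2.** *Fix $y_0,\varepsilon>0$. For large $\kappa$, the following holds w.h.p. For every family of at most three disjoint sets of total size $yN/\kappa^2$ with $y\le y_0$, the matrix $C_{ij}=u(S_i)\cdot u(S_j)/N$ satisfies $I(C)\le\tau^2y/2+\varepsilon$.*

*Proof.* For a fixed family, Cramér's theorem gives $\mathbb P(I(C)\ge a)\le e^{-Na+o(N)}$. Up to a constant factor, the number of families of total size $k=yN/\kappa^2$ is at most
$$(3eM/k)^k=\exp N\big(\tau^2y/2+o_\kappa(1)\big),\tag{5.1}$$
uniformly in $y\le y_0$. Take a union bound, with $a$ on a finite grid. ∎

If $w$ stores all of $S$, then $|u(S)|^2\ge\kappa^2|S|$. A yield of at least $y>1$ therefore implies $I(y)\le\tau^2y/2+2\varepsilon$. For $y>y_{\rm gs}$ and small $\varepsilon$ this is false, which proves the upper bound in Theorem 2.

### B. Lower bound

Fix $1<y<y_{\rm gs}$ and put $k=\lfloor yN/\kappa^2\rfloor$. Let $\lambda>y$ solve $I(\lambda)=\tau^2y/2$. We claim that for every $\varepsilon>0$ and large $\kappa$, w.h.p.
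$$\max_{|S|=k}\|G_S\|^2\le(\lambda+\varepsilon)N,\qquad\max_{|S|=k}|u(S)|^2\ge(\lambda-\varepsilon)N.\tag{5.2}$$

For the first inequality, take a $\varrho$-net of the unit sphere of $\mathbb R^k$ with $\varrho$ small. It has at most $(3/\varrho)^k=e^{o_\kappa(1)N}$ points. For each point $a$ we have $\mathbb P(|G_S^Ta|^2\ge(\lambda+\varepsilon/2)N)\le e^{-NI(\lambda+\varepsilon/2)}$. A union bound using (5.1) finishes the argument.

For the second inequality, let $Q_S$ be the law under which each column of $G_S$ has covariance $1+(\lambda-1)\mathbf 1\mathbf 1^T/k$, with everything else unchanged. For $T\subset S$, the marginal of $Q_S$ on the rows in $T$ has likelihood ratio
$$L_T=\lambda_T^{-N/2}\exp\Big[\tfrac12(1-\lambda_T^{-1})|u(T)|^2\Big],\qquad\lambda_T=1+(\lambda-1)|T|/k .$$
Under $Q_S$, the variable $\ln L_T$ is distributed as $NI(\lambda_T)+\frac12(\lambda_T-1)(\chi_N^2-N)$. By convexity, $I(\lambda_T)\le I(\lambda)|T|/k$.

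Let $E_S$ be the event that $|u(S)|^2\ge(\lambda-\varrho)N$ and that
$$\ln L_T\le NI(\lambda)|T|/k+\varrho N\qquad\text{for all }T\subset S.$$
There are only $2^k=e^{o_\kappa(1)N}$ subsets, so $Q_S(E_S)\to1$ for large $\kappa$.

Let $Z$ be the average of $L_S\mathbf 1_{E_S}$ over all $S$ of size $k$. Then $\mathbb EZ\to1$. The conditional expectation of $L_{S'}$ given $G_S$ is $L_{S\cap S'}$. Hence
$$\mathbb EZ^2\le\sum_{j=0}^k\binom kj\Big(\frac kM\Big)^je^{NI(\lambda)j/k+\varrho N}\le2^ke^{\varrho N},$$
because $k\ln(M/k)\ge NI(\lambda)$. Thus $\mathbb P(Z>0)\ge e^{-2\varrho N}$ for large $\kappa$ and $N$.

The function $\max_S|u(S)|$ is 1-Lipschitz in $G$. Gaussian concentration therefore shows that w.h.p. it exceeds $(\sqrt{\lambda-\varrho}-3\sqrt\varrho)\sqrt N$. Taking $\varrho$ small proves (5.2).

Now take a maximizing $S$ and put $w=u(S)/|u(S)|$. The fields $h^\mu=g^\mu\cdot w$, $\mu\in S$, have mean $\bar h\ge\kappa\sqrt{(\lambda-\varepsilon)/y}$, and
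$$\sum_{\mu\in S}(h^\mu-\bar h)^2=|G_Sw|^2-|u(S)|^2\le2\varepsilon N .$$
Since $\lambda>y$, only $O(\varepsilon)N/\kappa^2$ of these fields lie below $\kappa$. Hence $Y(w)\ge y-O(\varepsilon)$, which gives the lower bound.

### C. Overlaps

Suppose that the dichotomy in Theorem 2 fails for some $\delta$. Then there is a sequence of samples and of violating pairs $w,w'$ along which the error in Lemma 2 tends to zero and both yields are at least $y-o(1)$, where $y=y_{\rm gs}$. Choose stored sets $S,S'$ of a common size $k$ with $\kappa^2k/N\to y$.

Let $C$ be the matrix of the three sets $S\cap S'$, $S\setminus S'$, $S'\setminus S$. Sublevel sets of $I$ are compact. We may therefore assume that $|S\cap S'|/k\to r$ and that $C$ converges, and we work with the limit.

The block $C^{12}$ with indices $1,2$ has $I(C^{12})\le I(y)$. It also has $a^TC^{12}a\ge y$ for the unit vector $a=(\sqrt r,\sqrt{1-r})$. Its largest eigenvalue alone contributes at least $I(y)$, so $C^{12}=1+(y-1)aa^T$. The same holds for $C^{13}$. In particular $C_{11}=1+r(y-1)$. Also, $w-u(S)/\sqrt{yN}$ and $w'-u(S')/\sqrt{yN}$ tend to zero.

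The identity
$$\det C^{12}\det C^{13}-C_{11}\det C=(C_{11}C_{23}-C_{12}C_{13})^2\tag{5.3}$$
and Lemma 2 give
$$2I(y)-I\big(1+r(y-1)\big)\le I(C)\le(2-r)I(y).$$
Strict convexity of $I$ forces $r=0$ or $r=1$. If $r=1$, then $w\cdot w'\to1$. If $r=0$, then (5.3) vanishes and $C_{12}=0$, so $C_{23}=0$ and $w\cdot w'\to0$. Either case is a contradiction.

Finally, split the patterns into two halves. This changes $\tau$ only by $o_\kappa(1)$, so each half admits a vector of yield $y_{\rm gs}-\varepsilon$. The two vectors can be chosen independent, with rotation invariant laws. Their overlap then tends to zero. Theorem 2 is proved.

## VI. Training

### A. Stabilizing the least unstable pattern

We prove Theorem 3. After $k$ steps, condition on the chosen patterns and on the projections of all other patterns onto their span. By induction, the orthogonal components of the remaining patterns are independent standard Gaussian vectors in $N-k$ dimensions.

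Let the next pattern have field $h_k$ and orthogonal component $r_k$, and put $q_k=|w_k|^2$. Then
$$w_{k+1}=w_k+\frac{\kappa-h_k}{|r_k|^2}\,r_k,\qquad q_{k+1}-q_k=\frac{(\kappa-h_k)^2}{|r_k|^2}.\tag{6.1}$$
The other remaining fields receive independent centered Gaussian increments of variance $q_{k+1}-q_k$. We can therefore realize them as $B^\mu(q_k)$, with $M$ independent Brownian motions and independent variables $|r_k|^2\sim\chi^2_{N-k}$.

Fix a small $\varepsilon$. For large $\kappa$, the following hold w.h.p.

1. At most $\varepsilon N/\kappa^2$ of the paths ever exceed $\kappa(\tau\sqrt q+\varepsilon)$ on $[0,1]$.
2. At each $q\in[0,1]$, at least $N$ paths lie within $\varepsilon\kappa$ of $\kappa\tau\sqrt q$.
3. For all $k\le\varepsilon N/2$, we have $|r_k|^2/N\in[1-\varepsilon,1+\varepsilon]$.

The first statement follows from (A1), and the third from chi-square concentration. For the second, divide $[0,1]$ into finitely many intervals on which $\sqrt q$ varies by at most $\varepsilon/4$. At a left endpoint $p$, a path lies in $[\kappa(\tau\sqrt p-\varepsilon/4),\kappa\tau\sqrt p]$ with a probability whose product with $\alpha$ diverges as $\kappa\to\infty$. It then moves by less than $\varepsilon\kappa/4$ with probability at least $1/2$. The law of large numbers gives the statement.

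By statement 2, every step has $h_k\ge\kappa(\tau\sqrt{q_k}-\varepsilon)$. By statement 1, all but $\varepsilon N/\kappa^2$ steps have $h_k\le\kappa(\tau\sqrt{q_k}+\varepsilon)$. So all increments (6.1) are $O(\kappa^2/N)$, and apart from the exceptional ones
$$\frac{q_{k+1}-q_k}{b(q_k)}=\frac{\kappa^2}N\,(1+O(\varepsilon)).$$
Summation shows that the rule stops after $(y_{\rm alg}+O(\varepsilon))N/\kappa^2$ steps, which is fewer than $\varepsilon N/2$. By statement 1, at most $\varepsilon N/\kappa^2$ unchosen patterns are stored. ∎

### B. Hebb learning in stages

We now construct the algorithm required in Theorem 4. Fix $\varepsilon$ and an integer $n$, and divide the patterns into $n$ groups of size $\lfloor M/n\rfloor$. Put
$$q_j=\frac jn,\qquad\rho_j=\frac1{n\kappa^2(1-\tau\sqrt{q_j}+\varepsilon)^2}.$$
With $H$ the Gaussian tail function, define $\beta_j$ by $\alpha H(\beta_j)=n\rho_j$. Then $\beta_j/\kappa=\tau+o_\kappa(1)$. Let $f_j$ be zero below $\beta_j-\kappa^{-2}$, one above $\beta_j$, and linear in between.

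Start with a fixed vector $w_1$ of norm $\sqrt{q_1}$. For $j=1,\dots,n-1$, let $e=w_j/\sqrt{q_j}$, put $a^\mu=f_j(g^\mu\cdot e)$ for $\mu$ in group $j$, and set
$$R_j=\sum_\mu a^\mu\big(g^\mu-(g^\mu\cdot e)e\big),\qquad w_{j+1}=w_j+\frac{R_j}{\sqrt n\,|R_j|}.$$
Then $|w_j|^2=q_j$. Output $w_n$, or zero if some $R_j$ vanishes.

Group $j$ is independent of $w_j$. Let $S=\{\mu:a^\mu=1\}$. W.h.p. both $|S|$ and $|a|^2$ equal $(1+o_\kappa(1))\rho_jN$, and $|R_j|=(1+o(1))|a|\sqrt N$.

Condition on $w_j$, on the numbers $g^\mu\cdot e$, and on $R_j$. The vector $(g^\mu\cdot R_j/|R_j|)_\mu$ then equals $a|R_j|/|a|^2$ plus the projection of a standard Gaussian vector onto $a^\perp$. So, for $\mu\in S$,
$$g^\mu\cdot w_{j+1}\ge\beta_j\sqrt{q_j}+\frac{1-o_\kappa(1)}{\sqrt{n\rho_j}}+\zeta^\mu=\kappa(1+\varepsilon-o_\kappa(1))+\zeta^\mu,$$
where $\sum_S(\zeta^\mu)^2\le2|S|$ w.h.p.

Each later increment has a uniformly random direction in a hyperplane, given the earlier groups. Since $\|G_S\|=O(\sqrt N)$, concentration shows that it changes the fields on $S$ by a vector of squared norm at most $2|S|$ w.h.p. As $n$ is fixed, all but a fraction $o_\kappa(1)$ of $S$ is stored at the end. The yield is at least $\kappa^2\sum_{j<n}\rho_j-o_\kappa(1)$. This is arbitrarily close to $y_{\rm alg}$ for small $\varepsilon$ and large $n$.

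It remains to check the two properties. For constants $c,C$ independent of $N$, the event that $\|G\|\le C\sqrt N$ and all $|R_j|\ge cN$ has high probability. For two matrices in this event, the definition gives
$$|R_j-R_j'|\le C'\big(\sqrt N\,\|G-G'\|+N|w_j-w_j'|\big).$$
By induction, $|w_n-w_n'|\le C''\|G-G'\|/\sqrt N$. This implies stability. By Kirszbraun's theorem, the algorithm also agrees w.h.p. with a globally $O(N^{-1/2})$-Lipschitz map into the ball. Hence it is self-averaging. ∎

## VII. Barriers to Training

### A. Self-averaging algorithms

We prove the upper bound in Theorem 4. The data are revealed gradually, and the expected output grows as they arrive. When its squared norm is $q$, fields up to about $\kappa\tau\sqrt q$ are available for free. We show that each pattern lifted from there to the margin uses up an amount $\kappa^2b(q)/N$ of the remaining squared norm.

Fix $\varepsilon<(1-\tau)/3$ and $\delta\le\varepsilon^2/128$. Put $n=\lceil2/\delta\rceil$ and $K=\lceil n/\delta\rceil$, and then take $\kappa$ large. Constants $C$ depend only on $\varepsilon$ and $\mathcal T$. All estimates below hold w.h.p.

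#### 1. The expected output

Let $G(s)$ be a matrix Brownian motion with $G(1)=G$ and filtration $\mathcal F_s$. Put $m(s)=\mathbb E[A(G)\mid\mathcal F_s]$. The function $\mathbb E|m(s)|^2$ is continuous, nondecreasing and at most one. Choose $0=s_0<\dots<s_n=1$ so that both $s_j$ and $q_j=\mathbb E|m(s_j)|^2$ have increments at most $\delta$. Write
$$G_j=G(s_j),\quad m_j=m(s_j),\quad\Gamma=G_{j+1}-G_j,\quad v=m_{j+1}-m_j .$$

Two independent continuations from time $s_j$ produce $s_j$-correlated inputs. The quantities $|m_j|^2$, $m_j\cdot m^1_{j+1}$ and $m^1_{j+1}\cdot m^2_{j+1}$ are all conditional expectations of the overlap of the two outputs. Self-averaging therefore gives, in $L^2$,
$$|m_j|^2-q_j\to0,\qquad|v|^2-(q_{j+1}-q_j)\to0,\qquad v^1\cdot v^2\to0 .\tag{7.1}$$
The last relation says that the conditional covariance of $v$ tends to zero in Frobenius norm.

The fields $h_j=G_jm_j$ start at $h_0=0$. Their increments are
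$$h_{j+1}-h_j=G_jv+\Gamma v+\Gamma m_j .$$

#### 2. The patterns that matter

Let $J(\mu)$ be the first $j$ with $h_j^\mu\ge\kappa(\tau\sqrt{q_j}+2\varepsilon)$, or infinity if there is none. Every stored pattern has $1\le J(\mu)\le n$. For a fixed step $j$, define
$$P=\{\mu:\ h_i^\mu\ge\kappa(\tau\sqrt{q_i}+\varepsilon)\text{ for some }i\le j\},\qquad T=\{\mu:\ h_{j+1}^\mu-h_j^\mu\ge\varepsilon\kappa\}.$$
The set $P$ is known at time $s_j$, and $U=P\cup T$ contains all $\mu$ with $J(\mu)\le j+1$. We claim that
$$\kappa^2|P|\le CnN,\qquad\kappa^2|T|\le C\delta N .\tag{7.2}$$

Suppose that $k$ fields exceed the threshold defining $P$ at step $i$. Then (A2) with $K=1$ gives
$$\kappa(\tau\sqrt{q_i}+\varepsilon)\sqrt k\le(\sqrt{q_i}+o(1))\big(4\sqrt N+(1+\tau\kappa)\sqrt k\big),$$
so $\kappa^2k\le CN$. This proves the first bound.

Next, suppose that $k$ entries of $G_{j+1}v$ are at least $\varepsilon\kappa/2$. Then
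$$\tfrac12\varepsilon\kappa\sqrt k\le\sqrt{2\delta}\,\big(4\sqrt N+2\kappa\sqrt k\big),$$
so $\kappa^2k\le C\delta N$. Finally, $\Gamma m_j$ equals a scalar of size at most $\sqrt\delta$ times a standard Gaussian vector $\zeta$ independent of $\mathcal F_{s_j}$. Since $\tau<1$, for large $\kappa$
$$\sum_\mu(\zeta^\mu)^2\,\mathbf 1_{|\zeta^\mu|>\kappa}\le\delta N .\tag{7.3}$$
Thus at most $\delta N/\kappa^2$ entries of $\Gamma m_j$ reach $\varepsilon\kappa/2$. This proves (7.2).

Since $P$ is independent of $\Gamma$, we have $\sum_P(\zeta^\mu)^2\le\delta N$ and $\|\Gamma_P\|^2\le C\delta N$ for large $\kappa$. On $T$, the bounds (7.2), (7.3) and (A2) give $\sum_T(\zeta^\mu)^2\le C\delta N$ and $\|\Gamma_T\|^2\le C\delta N$. Consequently
$$|\Gamma_Uv|+|\Gamma_Um_j|\le C\delta\sqrt N .\tag{7.4}$$

#### 3. The gain in one step

Fix $i$. For $j\ge i$, define the displacement vector
$$d_j^\mu=\big(h_j^\mu-h^\mu_{J(\mu)-1}\big)\,\mathbf 1_{i<J(\mu)\le j}.$$
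It is known at time $s_j$. We can therefore write $\Gamma^Td_j=\sqrt{s_{j+1}-s_j}\,|d_j|\,g^0$, where $g^0$ is a standard Gaussian vector independent of $\mathcal F_{s_j}$. Also write $G_j=\sqrt{s_j}\,\hat G$ with $\hat G$ standard Gaussian, using an auxiliary matrix if $j=0$. The main estimate is
$$(g^0\cdot v)^2+|\hat G_Uv|^2\le N\big(q_{j+1}-q_j+C\delta^{3/2}\big).\tag{7.5}$$

Suppose that (7.5) fails with probability bounded below along a sequence of $N$. Take $K$ independent continuations from time $s_j$. By Jensen's inequality, it fails for all of them with probability bounded below.

Append their $K$ vectors $g^0$ to $\hat G$ as extra rows. Let $U_*$ consist of these rows, the set $P$, and the $K$ sets $T$. By (7.2), $\kappa^2|U_*|\le CK\delta N$. Let $V$ be the matrix whose columns are the $K$ increments $v$. By (7.1), $\|V\|^2=q_{j+1}-q_j+o(1)$. For $\kappa^2\ge K$, estimate (A2) gives
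$$\frac1K\|\hat G_{U_*}V\|_F^2\le N\big(q_{j+1}-q_j+o(1)\big)\big(1+C\sqrt\delta\big).$$
The left side is at least the average of the $K$ left sides of (7.5). For a suitable constant in (7.5) this is a contradiction.

#### 4. Summation

By the definition of $d_j$,
$$|d_{j+1}|^2\le|d_j|^2+2d_j\cdot(h_{j+1}-h_j)+\sum_{\mu\in U}(h^\mu_{j+1}-h^\mu_j)^2 .$$
At fixed $\kappa$, both $|d_j|$ and $\|G_j\|$ are $O(\sqrt N)$. The terms $d_j\cdot\Gamma m_j$ and $d_j\cdot G_jv$ are conditionally centered. By (7.1), their conditional variances are $o(N^2)$, so both terms are $o(N)$.

Put $\sigma_j=s_j+\varepsilon$. The remaining cross term satisfies
$$2d_j\cdot\Gamma v\le\frac{\sigma_{j+1}-\sigma_j}{\sigma_j}|d_j|^2+\sigma_j(g^0\cdot v)^2 .$$
By (7.4) and (7.5), the sum over $U$ is at most $\sigma_j|\hat G_Uv|^2+C\delta^{3/2}N$. Using (7.5) once more, we obtain
$$\frac{|d_{j+1}|^2}{\sigma_{j+1}}\le\frac{|d_j|^2}{\sigma_j}+N\big(q_{j+1}-q_j+C\delta^{3/2}\big).$$
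Since $d_i=0$, it follows that $|d_n|^2\le(1+\varepsilon)N(q_n-q_i+C\sqrt\delta)$.

Let $Y_j$ be the part of the yield coming from patterns with $J(\mu)=j+1$, and put $f(q)=(1-\tau\sqrt q-2\varepsilon)^{-2}$. Each such pattern has squared displacement at least $\kappa^2/f(q_j)$. Hence, for every $i$,
$$\sum_{j\ge i}\frac{Y_j}{f(q_j)}\le(1+\varepsilon)\big(q_n-q_i+C\sqrt\delta\big).$$
Since $f$ increases, summation by parts gives
$$Y(A(G))\le(1+\varepsilon)\sum_jf(q_j)(q_{j+1}-q_j)+C\sqrt\delta\le(1+\varepsilon)\int_0^1f\,dq+C\sqrt\delta .$$
Choose first $\varepsilon$ and then $\delta$ small. None of the conditions on $\kappa$ involved the algorithm, so Theorem 4 is proved.

### B. Stable algorithms

We prove Theorem 5. Put
$$y=\frac2\gamma\ln\ln\frac1\gamma,\qquad L=\Big\lceil\ln\frac1\gamma\Big\rceil+6,\qquad\delta=2L\gamma .$$
Choose $\tau_0$ so that for all $\tau\ge\tau_0$
$$\delta\le\tfrac12,\qquad\gamma y\ge2+\ln(2+4\delta y).\tag{7.6}$$
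This is possible because the right side of the second inequality is asymptotic to $\ln\ln(1/\gamma)$.

Let $G_0,\dots,G_n$ be a stationary Gaussian Markov chain with $e^{-\theta}$-correlated neighbors, where $n=2L\lceil1/\theta\rceil=o(N)$. For times $p_1<\dots<p_L$, write $R_{ij}=e^{-\theta|p_i-p_j|}$. A *ladder* consists of such times and of vectors $w_1,\dots,w_L$ in the unit ball with three properties:

1. The vector $w_i$ has yield at least $y$ for the matrix $G_{p_i}$.
2. For $i\ne j$, we have $R_{ij}\,w_i\cdot w_j\le1-\delta$.
3. Each $i\ge2$ has a parent $\pi(i)<i$ with $|w_i-w_{\pi(i)}|^2\le4\delta$.

#### 1. Ladders are exponentially unlikely

Given a ladder, choose stored sets $S_i$ of size $k=\lceil yN/\kappa^2\rceil$, and let $U$ be their union. For $\mu\in U$ define $a^\mu\in\mathbb R^L$ as follows. If $\mu$ lies only in $S_i$, put $a^\mu=\kappa e_i$. Otherwise pick two sets $S_i,S_j$ containing $\mu$, and put $a^\mu=\kappa(e_i+e_j)/2$. Set
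$$u_i=\sum_\mu a_i^\mu g^\mu_{p_i},\qquad\Lambda_{ij}=R_{ij}\sum_\mu a_i^\mu a_j^\mu,\qquad Q_{ij}=w_i\cdot w_j .$$

Consider the contribution of one pattern to $\sum_iu_i\cdot w_i-\frac12\mathrm{Tr}\,\Lambda Q$. It is at least $\kappa^2/2$ in the first case. By property 2, it is at least $\kappa^2/2+\kappa^2\delta/4$ in the second. In both cases it exceeds $\ln\alpha=\tau^2\kappa^2/2$ by at least $\gamma\kappa^2/2$ times the number of sets containing $\mu$. Therefore
$$\sum_iu_i\cdot w_i-\tfrac12\mathrm{Tr}\,\Lambda Q\ge|U|\ln\alpha+\tfrac12\gamma yLN .$$

Let $\Theta$ be the matrix of the quadratic form $x_1^2+\sum_{i\ge2}(x_i-x_{\pi(i)})^2/(4\delta)$. Then
$$\mathrm{Tr}\,\Theta Q\le L,\qquad\det\Theta=(4\delta)^{1-L},\qquad\mathrm{Tr}\,\Theta\le L/(2\delta).$$
Completing the square eliminates the vectors $w_i$ and gives
$$W:=\frac12\sum_{i,j}\big[(\Lambda+N\Theta)^{-1}\big]_{ij}\,u_i\cdot u_j\ge|U|\ln\alpha+\tfrac12(\gamma y-1)LN .\tag{7.7}$$

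Now fix the times, the parents, the set $U$ and the vectors $a^\mu$. The $N$ coordinates of $(u_1,\dots,u_L)$ are then independent centered Gaussian vectors with covariance $\Lambda$, and $\mathrm{Tr}\,\Lambda\le\kappa^2Lk$. The inequality of arithmetic and geometric means gives
$$\mathbb Ee^W=\Big[\frac{\det(\Theta+\Lambda/N)}{\det\Theta}\Big]^{N/2}\le\Big[\frac{(2+4\delta y+o(1))^L}{4\delta}\Big]^{N/2}.$$
By Markov's inequality and (7.6), the event (7.7) has probability at most $\alpha^{-|U|}e^{-3N+o(N)}$.

We have $\sum_U\alpha^{-|U|}\le e^N$. For each $U$ there are at most $L^{2Lk}$ choices of the $a^\mu$, which is less than $e^N$ for large $\kappa$. The times and parents contribute a factor $e^{o(N)}$. Thus
$$\mathbb P(\text{a ladder exists})\le e^{-N+o(N)} .\tag{7.8}$$

#### 2. A successful algorithm produces a ladder

Suppose that a stable algorithm reaches yield $y$ with probability at least $p>0$ along a sequence of $N$. Call a neighboring pair of inputs good if the algorithm succeeds on both and its outputs differ by at most $\delta$.

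The transition operator of the chain is positive semidefinite and preserves constants. A pair is therefore good with probability at least $p^2-o(1)$. Let $\mathcal K$ be the transition kernel restricted to good pairs. It is self-adjoint and $n$ is even, so the spectral theorem and Jensen's inequality give
$$\mathbb P(\text{all neighboring pairs are good})=(1,\mathcal K^n1)\ge(1,\mathcal K1)^n=e^{-o(N)} .\tag{7.9}$$

On this event, let $p_1=0$. Let $p_i$ be the first time after $p_{i-1}$ whose output satisfies property 2 with all earlier selected outputs. Such a time occurs within $\lceil1/\theta\rceil$ steps, since $e^{-1}\le1-\delta$.

If $p_i=p_{i-1}+1$, property 3 holds with parent $i-1$. Otherwise the output at time $p_i-1$ has overlap larger than $1-\delta$ with some earlier $w_j$. Then $w_i\cdot w_j\ge1-2\delta$, and property 3 holds again. So a ladder exists, and (7.9) contradicts (7.8). Theorem 5 is proved.

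## VIII. Conclusions and Outlook

At large margin and exponentially large load, the neuron behaves quite differently from the Sherrington–Kirkpatrick model. Its order parameter has a wide plateau, and its nearly optimal states are either close together or nearly orthogonal. In this regime, stabilizing the least unstable pattern is asymptotically as good as any self-averaging method. It can nevertheless miss the optimum by an arbitrarily large factor.

The results have definite limits. They give no numerical value for $\kappa_0$. They do not decide the SG-I conjecture at $\kappa=0$, or at the point $\alpha=\kappa=1$ simulated in [1]. Theorem 3 concerns an idealization of Wendemuth's rule. Theorems 4 and 5 concern two classes of algorithms, and are not lower bounds for all polynomial time computation.

Two questions follow naturally. One is to locate the zero temperature line in the $(\alpha,\kappa)$ plane at which the plateau first opens. The other is whether $y_{\rm alg}$ is also the exact threshold for stable algorithms.

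## Appendix A: Two Gaussian estimates

First, for fixed $\varrho>0$,
$$\kappa^2\alpha\,\mathbb P\big(B_q>\kappa(\tau\sqrt q+\varrho)\text{ for some }q\le1\big)\to0\qquad(\kappa\to\infty).\tag{A1}$$
To see this, divide $[0,1]$ into finitely many intervals on which $\sqrt q$ varies by at most $\varrho/2$. A crossing in an interval with right endpoint $p$ implies $\max_{q\le p}B_q>\kappa(\tau+\varrho/2)\sqrt p$. This has probability at most $e^{-(\tau+\varrho/2)^2\kappa^2/2}$, which proves (A1).

Second, let $G$ be a standard Gaussian matrix with $N$ columns and at most $2M$ rows, and fix $K$. W.h.p., for all sets $U$ of rows and all $N\times K$ matrices $V$,
$$\|G_UV\|_F\le\|V\|\Big[\sqrt K\big(\sqrt N+\sqrt{|U|}\big)+\tau\kappa\sqrt{|U|}+3\sqrt N\Big].\tag{A2}$$
Indeed, $\sup_{\|V\|\le1}\|G_UV\|_F$ is 1-Lipschitz in $G$. Its mean is at most $\sqrt K\,\mathbb E\|G_U\|\le\sqrt K(\sqrt N+\sqrt{|U|})$. By Gaussian concentration, the probability that (A2) fails is at most
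$$e^{-9N/2}\sum_U\alpha^{-|U|}\le e^{-5N/2}.$$

## Appendix B: Existence of a minimizer

Fix a large $\kappa$ and a minimizing sequence for (4.1). By Lemma 1(a), its values are eventually at most $y_{\rm gs}+1$. The integral term then bounds $D(0)$ away from zero. Lemma 1(b) at $q_0=1/2$, together with (4.3), bounds $D(0)$ from above. By (4.3), a subsequence converges locally uniformly on $[0,1)$ to an element of $\mathcal D$.

The integral term is lower semicontinuous by Fatou's lemma. For $\mathcal E$, take a martingale $X$ of finite cost and replace it by $X_{\min(q,1-\delta)}+\varrho$. Let first $\delta\to0$ and then $\varrho\downarrow0$. In the limit the cost does not increase, and by continuity of $X$ the probability of reaching $\kappa$ does not decrease.

The supremum in (4.1) may therefore be restricted to martingales that are constant near $q=1$. For each of them the objective is continuous under locally uniform convergence in $\mathcal D$. Hence $\mathcal E(1/D)$ is lower semicontinuous, and the limit is a minimizer.
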